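\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Computing Marginal and Conditional Divergences between Decomposable Models with Matrix Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal and conditional divergences show where two high-dimensional distributions differ, but they are sums of exponentially many terms. Lee, Webb, Schmidt and Piatkowski proved that, for decomposable models, the marginal and conditional alpha-beta divergences can be computed exactly in time exponential only in the width of certain auxiliary graphs. We give a shorter proof. For all parameter values, the summand of the divergence is one entry of a monomial $p^Aq^B$ whose exponents are commuting $3\times3$ matrices. The divergence is therefore one entry of a single sum of products, which variable elimination evaluates. The argument recovers all of the original complexity bounds on the same graphs. At $\alpha=\beta=0$, it also reduces the conditional bound from quadratic to linear in the number of variables.
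\end{abstract}

\section{Introduction}

When two distributions over many variables differ, one usually wants to know which variables, or which dependencies, are responsible. Divergences between marginal and conditional distributions answer this question. Lee, Webb, Schmidt and Piatkowski~\cite{lwsp} showed how to compute them exactly between two decomposable models (DMs), for the whole family of $\alpha\beta$-divergences. They applied their method to handwriting data and to errors in quantum hardware.

The difficulty is that a DM is a product of small tables, while the summand of the divergence does not respect products. Depending on $\alpha$ and $\beta$, it takes one of five forms, which mix powers, logarithms and a squared logarithm. The proof in~\cite{lwsp} splits these forms into terms, expands the logarithms over the tables, and builds auxiliary Markov networks to evaluate the pieces.

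The goal of this paper is to avoid that splitting. We place the summand inside a matrix that does respect products. For the Kullback-Leibler (KL) divergence, this matrix is
\[
M(p,q)=\begin{pmatrix}
q & p-q & p\log\frac pq-p+q\\
0 & p & p\log\frac pq\\
0&0&p
\end{pmatrix}.
\]
The summand is its top right entry, and $M(pp',qq')=M(p,q)M(p',q')$. As we will see, one formula gives such a matrix for every $\alpha$ and $\beta$.

Apart from this formula, we only need to sum out a variable whose neighbors form a clique. That one step both factorizes the marginals and evaluates the final sum. We prove these two facts in Section~\ref{sec:tools}, treat marginal divergences in Section~\ref{sec:marg}, and obtain the main theorem, on conditional divergences, in Section~\ref{sec:cond}.

\section{Related Work}

The closest work is~\cite{lwsp}, which extends the method for joint distributions of Lee, Piatkowski, Petitjean and Webb~\cite{lppw}. The problem, the width parameters and the idea of grouping cliques to factorize a marginal come from these papers. We use none of their results in our proofs.

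Variable elimination over a commutative semiring is classical~\cite{aji,dechter}, and Lemma~\ref{lem:elim} is a form of it. The idea of enlarging the ring so that logarithmic terms travel with a product underlies the expectation semirings of Eisner~\cite{eisner} and of Li and Eisner~\cite{li}; see~\cite{djuric} for related junction tree methods. Applied term by term to the five forms of the divergence, those semirings would also give a bound linear in the number of variables. For probabilistic circuits, Vergari et al.~\cite{vergari} assemble individual divergences from products, quotients, powers and logarithms. Our approach needs no separate treatment of terms or forms.

Our matrix comes from Opitz's formula, by which a function of a bidiagonal matrix lists the divided differences of that function~\cite{opitz,deboor}. Reps and Rall~\cite{reps} use such matrices to carry divided differences through programs. What we add is the observation that the $\alpha\beta$-summand is the divided difference of $t\mapsto p^tq^{\alpha+\beta-t}$ at $0,\alpha,\alpha+\beta$, and its use for inference. We are not aware of an earlier use of it for this purpose. The instance of Opitz's formula that we need is proved directly.

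\section{Background and Notation}

Let $X$ be a set of $n$ discrete variables. To match the bounds in~\cite{lwsp}, we take them to be binary. For domains of size at most $c$, the same proofs apply with $c$ replacing the base $2$ in each bound. Arithmetic operations, $\exp$, $\log$ and table look-ups have unit cost. We write $\pr_S$ for the marginal of $\pr$ on $S\subseteq X$.

\subsection{Statistical Divergences}

\begin{definition}[$\alpha\beta$-divergence~\cite{cca}]
Let $\alpha,\beta\in\mathbb{R}$ and $s=\alpha+\beta$. For positive distributions, $D(\pr\,\|\,\qr)=\sum_x d(\pr(x),\qr(x))$, where
\begin{equation}\label{eq:d}
d(p,q)=\frac{q^s}{\alpha s}-\frac{p^\alpha q^\beta}{\alpha\beta}+\frac{p^s}{\beta s}
\end{equation}
if $\alpha\beta s\neq0$, and $d$ is extended to all $(\alpha,\beta)$ by continuity.
\end{definition}

With $u=\log(p/q)$, the extension gives the other four forms listed in~\cite{cca,lwsp}:
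\begin{equation}\label{eq:limits}
d(p,q)=\begin{cases}
(\alpha u p^\alpha-p^\alpha+q^\alpha)/\alpha^2, & \beta=0\neq\alpha,\\
(p^\beta-q^\beta-\beta u q^\beta)/\beta^2, & \alpha=0\neq\beta,\\
(e^{\alpha u}-1-\alpha u)/\alpha^2, & s=0\neq\alpha,\\
u^2/2, & \alpha=\beta=0.
\end{cases}
\end{equation}

\begin{definition}[Conditional Divergence]
For disjoint $Y,Z\subseteq X$,
\[
D(\pr_{Y|Z}\,\|\,\qr_{Y|Z})=\sum_z\pr_Z(z)\,D(\pr_{Y|z}\,\|\,\qr_{Y|z}).
\]
\end{definition}

\subsection{Graphical Models}

We identify variables with vertices. For a graph $\cG$, let $\cG[S]$ be the subgraph induced on $S$, and let $\omega(\cG)+1$ be the size of a largest clique. When $\cG$ is chordal, $\omega(\cG)$ is its treewidth. A \emph{factor} is a table indexed by the values of a set of variables, called its \emph{scope}. It is a factor \emph{on $\cG$} if its scope is a clique of $\cG$, possibly the empty one.

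A vertex is \emph{simplicial} if its neighbors form a clique. It stays simplicial when other vertices are deleted. We use one standard fact: the vertices of a chordal graph can be deleted one by one so that each is simplicial at its turn, and such a \emph{perfect elimination order} can be found in linear time~\cite{rtl}. In particular, a chordal graph on $X$ has at most $n$ maximal cliques, since each is determined by its first vertex in this order.

A DM $\pr$ is given by a chordal graph $\cG_\pr$ on $X$ and one conditional probability table per maximal clique, whose product is $\pr$. Thus $\pr$ is a product of at most $n$ factors on $\cG_\pr$. We take these to be positive; Appendix~\ref{app:ext} allows zeros.

\section{Previous Work: The Known Bounds}\label{sec:prev}

The bounds of~\cite{lwsp} are stated in terms of the following objects.

\begin{definition}[$\cN$-partition~\cite{lwsp}]
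Let $Z\subseteq X$. Divide the maximal cliques of $\cG_\pr$ into groups so that cliques sharing a variable outside $Z$ are in the same group. Call the union of a group a \emph{block}, and let $\cN_{\pr,Z}$ be the set of blocks. Let $\cK_{\pr,Z}$ be the graph on $X$ that joins two variables when they share a block.
\end{definition}

In~\cite{lwsp}, the graphs $\cK_{\pr,Z}$ and $\cK_{\pr,Z}[Z]$ are written $\kappa(\cN_{\pr,Z})$ and $\Gamma(\cN_{\pr,Z})$. From now on, fix two DMs $\pr,\qr$ and partitions $\cN_{\pr,Z},\cN_{\qr,Z}$. Let $\nu$ be the size of the largest block in either partition.

For conditional divergences, let $\cH$ be a chordal graph containing $\cK_{\pr,Z}$ and $\cK_{\qr,Z}$. The main result of~\cite[Theorems 3 and 4]{lwsp} is that $D(\pr_{Y|Z}\,\|\,\qr_{Y|Z})$ can be computed at cost\footnote{Theorem 3 there is worded for $\alpha$ or $\beta$ equal to zero, but is used for all $(\alpha,\beta)\neq(0,0)$. We cover both readings. Numbering and comparisons refer to the arXiv version.}
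\[
\begin{cases}
\cO(n^2\,2^{\omega(\cH)+1}), & \alpha=\beta=0,\\
\cO(n\,2^{\omega(\cH)+1}), & \text{otherwise.}
\end{cases}
\]

For marginal divergences, $\cH$ need only contain $\cK_{\pr,Z}[Z]$ and $\cK_{\qr,Z}[Z]$. Let $\omega_{\max}$ be the larger value of $\omega$ on these two graphs. The cost given there for $D(\pr_Z\,\|\,\qr_Z)$ is
\[
\cO(n2^\nu)\cdot
\begin{cases}
\cO(n^2\omega_{\max}2^{\omega_{\max}+1}), & \alpha=\beta=0,\\
\cO(n\,2^{\omega(\cH)+1}), & \text{otherwise.}
\end{cases}
\]
As in~\cite{lwsp}, we regard the partitions and $\cH$ as given.

\section{Matrix-Valued Sum-Products}\label{sec:tools}

We first write the summand as a monomial. Let
\[
A=\begin{pmatrix}0&1&0\\0&\alpha&1\\0&0&s\end{pmatrix},
\qquad B=sI-A.
\]
The polynomials in $A$ form a commutative ring $\mathbb{R}[A]$ of $3\times3$ matrices. For $C\in\mathbb{R}[A]$ and $t>0$, the power $t^C:=\exp(C\log t)$ lies in this ring and obeys the usual rules
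\begin{equation}\label{eq:power}
(t_1t_2)^C=t_1^C\,t_2^C,\qquad t^{C+C'}=t^C\,t^{C'}.
\end{equation}
Ring operations cost $\cO(1)$. So does evaluating $t^C$ for a fixed $C$: by the Jordan form, each entry is a fixed linear combination of at most three terms $t^\lambda(\log t)^j$.

\begin{lemma}[Monomial Form]\label{lem:mono}
For all $\alpha,\beta\in\mathbb{R}$ and $p,q>0$,
\[
d(p,q)=\bigl[\,p^Aq^B\,\bigr]_{13}.
\]
\end{lemma}
\begin{IEEEproof}
Both sides are continuous in $(\alpha,\beta)$, so assume $\alpha\beta s\neq0$. We have $p^Aq^B=q^se^{uA}$ with $u=\log(p/q)$. As a function of $u$, the first row $r$ of $e^{uA}$ is the unique solution of $r'=rA$ with $r(0)=(1,0,0)$, that is, of
\begin{equation}\label{eq:ode}
r_1'=0,\qquad r_2'=r_1+\alpha r_2,\qquad r_3'=r_2+sr_3.
\end{equation}
Substitution shows that this solution is
\[
r_1=1,\quad r_2=\frac{e^{\alpha u}-1}{\alpha},\quad
r_3=\frac1{\alpha s}-\frac{e^{\alpha u}}{\alpha\beta}+\frac{e^{su}}{\beta s}.
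\]
Multiplying $r_3$ by $q^s$ gives~\eqref{eq:d}.
\end{IEEEproof}

The four forms in~\eqref{eq:limits} can also be checked without limits. For each of them, $r_3=q^{-s}d(p,q)$ solves~\eqref{eq:ode}, with $r_2=u$ when $\alpha=0$.

Next we prove the form of variable elimination that we need.

\begin{lemma}[Simplicial Elimination]\label{lem:elim}
Let $f$ be a product of $m$ factors on a graph $\cG$, with values in a commutative ring. Suppose that $v_1,\dots,v_j$ can be deleted in this order so that each, at its turn, is simplicial and has fewer than $k$ neighbors. Then $\cO((m+j)2^k)$ ring operations suffice to write the sum of $f$ over $v_1,\dots,v_j$ as a product of at most $m+j$ factors on the remaining graph.
\end{lemma}
\begin{IEEEproof}
Let $v$ be the next vertex and $S$ its current set of neighbors. Every factor involving $v$ has its scope inside $S\cup\{v\}$. Replace these factors by a single factor with scope $S$, namely their product summed over $v$, where an empty product is $1$. By distributivity, this sums the whole product over $v$. Since $S$ is a clique, all factors are now factors on the graph without $v$.

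A step that replaces $\ell$ factors costs $\cO((\ell+1)2^k)$. Each step creates one factor, so only $m+j$ factors ever exist, and each is replaced at most once. Adding the costs gives the bound.
\end{IEEEproof}

In particular, let $\cH$ be chordal and $W$ a set of its vertices. A perfect elimination order of $\cH$ restricts to one of $\cH[W]$, and eliminating all of $W$ leaves only constants to multiply. Hence:
\begin{itemize}
\item[($*$)] A product of $\cO(n)$ factors on $\cH[W]$ can be summed over $W$ in $\cO(n2^{\omega(\cH)+1})$ ring operations.
\end{itemize}

\section{Marginal Divergence}\label{sec:marg}

\subsection{Factorizing the Marginals of a DM}

The same lemma factorizes the marginal on $Z$, and on every superset of $Z$, from a single partition.

\begin{corollary}[Factorization of Marginals]\label{cor:marg}
If $Z\subseteq W\subseteq X$, then $\pr_W$ can be written, at cost $\cO(n2^\nu)$, as a product of at most $2n$ positive factors on $\cK_{\pr,Z}[W]$. The same holds for $\qr$.
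\end{corollary}
\begin{IEEEproof}
The tables of $\pr$ are factors on $\cK_{\pr,Z}$. A variable outside $Z$ lies in exactly one block, so its neighbors are the rest of that block. It is therefore simplicial, with fewer than $\nu$ neighbors. Apply Lemma~\ref{lem:elim} over $\mathbb{R}$ to the variables of $X\setminus W$, in any order. Sums and products preserve positivity.
\end{IEEEproof}

\subsection{Computing the Marginal $\alpha\beta$-Divergence}

\begin{theorem}\label{thm:marg}
Let $\cH$ be a chordal graph on $Z$ containing $\cK_{\pr,Z}[Z]$ and $\cK_{\qr,Z}[Z]$. For all $\alpha,\beta\in\mathbb{R}$, the divergence $D(\pr_Z\,\|\,\qr_Z)$ can be computed at cost
\[
\cO\bigl(n2^\nu+n2^{\omega(\cH)+1}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:mono}, the divergence is the $(1,3)$ entry of $\sum_z\pr_Z(z)^A\,\qr_Z(z)^B$. By Corollary~\ref{cor:marg} and~\eqref{eq:power}, the summand is a product of at most $4n$ factors on $\cH$ with values in $\mathbb{R}[A]$. Apply~($*$).
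\end{IEEEproof}

The marginal bound of~\cite{lwsp} at $\alpha=\beta=0$ does not involve $\cH$, so it does not follow from Theorem~\ref{thm:marg}. For completeness we recover it too, by expanding the square as in~\cite{lppw,lwsp}. The main theorem does not depend on it.

\begin{theorem}\label{thm:origin}
If $\alpha=\beta=0$, then $D(\pr_Z\,\|\,\qr_Z)$ can also be computed at cost $\cO(n2^\nu+n^22^{\omega_{\max}+1})$.
\end{theorem}
\begin{IEEEproof}
The calculation is given in Appendix~\ref{app:origin}.
\end{IEEEproof}

\section{Conditional Divergence}\label{sec:cond}

Conditioning only adds two more powers to the monomial.

\begin{theorem}[Main Theorem]\label{thm:cond}
Let $Y,Z\subseteq X$ be disjoint, and let $\cH$ be a chordal graph on $X$ containing $\cK_{\pr,Z}$ and $\cK_{\qr,Z}$. For all $\alpha,\beta\in\mathbb{R}$, the divergence $D(\pr_{Y|Z}\,\|\,\qr_{Y|Z})$ can be computed from the tables of $\pr$ and $\qr$ at cost
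\[
\cO\bigl(n\,2^{\omega(\cH)+1}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Let $W=Y\cup Z$. By Lemma~\ref{lem:mono} and~\eqref{eq:power},
\begin{align}
D(\pr_{Y|Z}\,\|\,\qr_{Y|Z})
&=\sum_w\pr_Z\;d\Bigl(\frac{\pr_W}{\pr_Z},\frac{\qr_W}{\qr_Z}\Bigr)\nonumber\\
&=\Bigl[\sum_w\pr_W^{A}\,\qr_W^{B}\,\pr_Z^{I-A}\,\qr_Z^{-B}\Bigr]_{13},\label{eq:main}
\end{align}
where $w$ ranges over the values of $W$ and each marginal is evaluated at the corresponding part of $w$.

Every block is a clique of $\cH$, so $\nu\le\omega(\cH)+1$. Within the stated cost, Corollary~\ref{cor:marg} therefore writes each of the four marginals as a product of at most $2n$ positive factors on $\cH[W]$. Raise each entry of each factor to the exponent that its marginal carries in~\eqref{eq:main}, at cost $\cO(1)$ per entry. By~\eqref{eq:power}, the summand is the product of the resulting factors. There are at most $8n$ of them, all with values in $\mathbb{R}[A]$. Apply~($*$).
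\end{IEEEproof}

Theorems~\ref{thm:marg}--\ref{thm:cond} together imply every bound in Section~\ref{sec:prev}.

\section{Conclusion}

We derived the main theorem of~\cite{lwsp} from one matrix identity and one elimination lemma. The identity replaces the reduction of the divergence to an auxiliary functional, the expansion of logarithms over factors, and the separate conditional proof for $\alpha=\beta=0$, where it also saves a factor of $n$. The elimination lemma replaces clique trees, belief propagation, and products and quotients of Markov networks. Because the variables outside $Z$ are simplicial, we need only one partition per model, and we never have to show that the graph of a marginal is chordal.

Our bounds, like the original ones, count exact real operations. We have not studied rounding error, and evaluating $t^A$ in floating point needs care when two of $0$, $\alpha$ and $\alpha+\beta$ are close. The approach is also restricted to summands that are entries of a multiplicative matrix function, so it gives no method for the Jensen-Shannon divergence, which~\cite{lwsp} leaves open.

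\appendices

\section{Proof for Theorem~\ref{thm:origin}}\label{app:origin}

At cost $\cO(n2^\nu)$, Corollary~\ref{cor:marg} gives $\log(\pr_Z/\qr_Z)=\sum_if_i$, with at most $4n$ tables $f_i$ whose scopes $S_i$ have size at most $\omega_{\max}+1$. Let $\mathbb{E}$ denote the average over uniformly random values of $Z$. Then
\[
D(\pr_Z\,\|\,\qr_Z)=\tfrac12\,2^{|Z|}\sum_{i,j}\mathbb{E}[f_if_j].
\]
Given the variables in $T=S_i\cap S_j$, the values of $f_i$ and $f_j$ are independent, so
\[
\mathbb{E}[f_if_j]=\mathbb{E}\bigl[\,\mathbb{E}[f_i\mid T]\;\mathbb{E}[f_j\mid T]\,\bigr].
\]
Each of the three averages on the right takes one pass over a table with at most $2^{\omega_{\max}+1}$ entries. There are $\cO(n^2)$ pairs $(i,j)$, which gives the bound.

\section{Zero Probabilities and General Functionals}\label{app:ext}

The method of~\cite{lwsp} also allows two variations, and our proofs cover both at the same cost.

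\emph{Zero probabilities.} Suppose the distributions have a common support that is not the whole domain. Set $0^C:=0$ for every $C$, as for the restricted powers of~\cite{vergari}. Then~\eqref{eq:power} holds for nonnegative bases, and Corollary~\ref{cor:marg} gives nonnegative factors. The summand in~\eqref{eq:main} vanishes off the support of $\pr_W$. On that support all four marginals are positive, so the summand is unchanged. The computation in Theorem~\ref{thm:cond} thus returns the divergence over the common support, and the same holds for Theorem~\ref{thm:marg}.

\emph{General functionals.} Consider
\[
\cF(\pr,\qr)=\sum_x g[\pr]\,h[\qr]\,L\bigl(g^*[\pr]\,h^*[\qr]\bigr),
\]
where $L$ turns products into sums and $g,h,g^*,h^*$ distribute over products of factors. As is implicit in~\cite{lwsp}, these maps preserve scopes and cost $\cO(1)$ per table entry. Here we use the expectation semiring~\cite{eisner}. Let $E=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
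\begin{align*}
\hat g[\phi]&=g[\phi]\,\bigl(I+L(g^*[\phi])E\bigr),\\
\hat h[\phi]&=h[\phi]\,\bigl(I+L(h^*[\phi])E\bigr).
\end{align*}
Since $E^2=0$, both maps distribute over products, and the summand of $\cF$ is $\bigl[\hat g[\pr]\,\hat h[\qr]\bigr]_{12}$. The conditional version of $\cF$ is therefore
\[
\Bigl[\sum_w\pr_Z\;\hat g[\pr_{Y|Z}]\;\hat h[\qr_{Y|Z}]\Bigr]_{12}.
\]
By Corollary~\ref{cor:marg}, $\pr_{Y|Z}$ is the product of the factors of $\pr_W$ and the reciprocals of those of $\pr_Z$, and likewise for $\qr$. So ($*$) applies in the commutative ring $\mathbb{R}[E]$ and gives the bound of Theorem~\ref{thm:cond}. Applied to $\hat g[\pr_Z]\,\hat h[\qr_Z]$, it gives the bound of Theorem~\ref{thm:marg}.

\end{document}
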